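\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Convergence Rates of\\ Two-Loop Stochastic Mirror Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tong, Chakraborty and Pasupathy showed that a warm-started two-loop version of the stochastic first-order Mirror Langevin Algorithm (sFO-MLA) has Wasserstein error $O(T^{-1/2})$ after $T$ iterations. Their proof passes through an exact-gradient chain and relies on the mean-square analysis of that chain. We give a direct, self-contained proof. We couple one step of sFO-MLA with the stationary diffusion and write the difference as three orthogonal terms plus a drift remainder. Pythagoras' theorem then gives a scalar contraction, from which the fixed-step bound and all three regimes of the two-loop theorem follow with their original exponents. The constants are explicit. One of the two step-size restrictions disappears, and uniformity of the fixed-step bound over epochs is proved instead of assumed.
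\end{abstract}

\section{Introduction}

Let $\pi(x)\propto e^{-f(x)}\mathbf 1_{\mathcal X}(x)$ be a density on a convex set $\mathcal X\subseteq\R^d$, and suppose that only unbiased noisy evaluations of $\nabla f$ are available. The stochastic first-order Mirror Langevin Algorithm (sFO-MLA) samples approximately from $\pi$ by discretizing a diffusion in unconstrained dual coordinates. \citet{tong} run it in warm-started epochs with geometrically decreasing step sizes, a design related to the double-loop method of \citet{rolland}. Their main result (their Theorem~4.1) bounds the $W_2$ error in three regimes, and gives the rate $O(T^{-1/2})$ when the epochs are long enough. That result is obtained by summing a fixed-step bound (their Theorem~3.5), which carries the difficulty. We prove both theorems.

The existing proof of the fixed-step bound has three layers. First, \citet{tong} compare sFO-MLA with an auxiliary exact-gradient chain. Second, for that chain, \citet[Lemmas~4.2--4.6]{li} establish five estimates: contraction of the diffusion, a deviation bound for two solutions, a growth bound for one solution, a local weak error, and a local strong error. Third, the global mean-square theorem of \citet{lzt} assembles these estimates. The local errors grow with the current state, so this last step also has to control the size of the iterates. The compact version of the framework in \citet[Theorem~1.1]{ac} likewise requires four local estimates and a bound on the local errors along the chain.

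The argument closest to ours is the earlier one of \citet{zhang}, and we use their coupling of a single step with the stationary diffusion. They estimate the It\^o remainder, which has size $O(\eta)$ at step size $\eta$, by the triangle inequality. Over $\eta^{-1}$ steps this leaves a bias bound that does not vanish with $\eta$, and \citet{li} turned to mean-square analysis to remove it. We show that the original coupling is enough if the stochastic integral is kept in one piece.

The underlying principles are known. That centered errors add in squares is the basis of mean-square analysis \citep{mt}. In the Euclidean case, \citet[Theorem~4 and Lemma~1]{dk} handle gradient noise through a scalar recursion similar to ours, and their Theorem~2 removes a logarithmic factor by decreasing the step size. \citet{ssz} combine contraction of the numerical scheme with local errors at stationarity, for equations with additive noise. Our contribution is a short argument of this kind for the state-dependent noise of the mirror diffusion.

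\subsection{Summary of insight and contribution}

\begin{enumerate}
\item (One identity and one scalar inequality.) In the one-step identity~\eqref{eq:identity}, the whole It\^o integral is orthogonal to both the contracted initial error and the oracle noise. This gives $w_{t+1}\le\Phi(w_t)$ for the Wasserstein errors $w_t$, with $\Phi$ an explicit monotone contraction. It remains to check $\Phi(u)\le u$ at one point $u\asymp\sqrt\eta$. The only estimate needed for the diffusion is a bound on its stationary increments. The proof uses no auxiliary chain, no comparison of two diffusions, no separate weak and strong errors, and no moment estimates for the iterates.

\item (Uniformity over epochs.) The same contraction shows that the error never exceeds the larger of its initial value and $u$. This supplies the uniformity hypothesis in the two-loop theorem of \citet{tong}.

\item (Explicit constants and larger steps.) The results hold for all $\eta\le\gamma/M^2$, in the notation of Section~\ref{sec:fixed}. The further restriction $\eta\le c_{\mathrm L}\gamma^2/(M^2(1+4\alpha)^2)$ and the factor $1+4\alpha$ in the error bound are not needed.
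\end{enumerate}

\section{Preliminaries}

We keep the setting of \citet{tong}. The mirror map $\varphi$ is a $C^2$ Legendre function with positive definite Hessian, and $\nabla\varphi:\operatorname{int}(\mathcal X)\to\R^d$ is a bijection with inverse $\nabla\varphi^*$. Put
\[
g(y):=\nabla f(\nabla\varphi^*(y)),\qquad
A(y):=\bigl[\nabla^2\varphi(\nabla\varphi^*(y))\bigr]^{1/2},\qquad
\pi^*:=(\nabla\varphi)_\#\pi .
\]
The Mirror Langevin diffusion is
\begin{equation}
dY_s=-g(Y_s)\,ds+\sqrt2\,A(Y_s)\,dW_s. \tag{MLD}\label{eq:mld}
\end{equation}
Given a step size $\eta$ and an oracle $\widehat g(y,\zeta)$ for $g(y)$, the algorithm is
\begin{equation}
\widehat Y_{t+1}=\widehat Y_t-\eta\,\widehat g(\widehat Y_t,\zeta_{t+1})
+\sqrt{2\eta}\,A(\widehat Y_t)N_{t+1}, \tag{sFO-MLA}\label{eq:sfo}
\end{equation}
with primal output $\nabla\varphi^*(\widehat Y_t)$. The iterates are adapted to a filtration $(\mathcal F_t)$. As in \citet[Remark~1 and Section~S.1.1]{tong}, the innovation $N_{t+1}\sim N(0,I_d)$ is independent of the past and the current oracle call, that is, of $\mathcal F_t\vee\sigma(\zeta_{t+1})$.

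We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\Ln{X}:=(\E\|X\|^2)^{1/2}$, and $x_+:=\max\{x,0\}$. The law of $X$ is $\mathcal L(X)$. The size of the noise at stationarity is
\[
S:=\int\|A\|^2\,d\pi^*=\int\operatorname{tr}\nabla^2\varphi\,d\pi>0 .
\]
For the Euclidean mirror map, $S=d$.

\section{Fixed-step sFO-MLA: Finite Time Guarantees}\label{sec:fixed}

The hypotheses are those of \citet[Assumptions~3.1--3.4 and Theorem~3.5]{tong}.

\begin{assumption}[Dual drift and diffusion]\label{ass:coef}
There are constants $M\ge m>\alpha\ge0$ such that, for all $y,y'\in\R^d$,
\begin{gather*}
\langle g(y)-g(y'),y-y'\rangle\ge m\|y-y'\|^2,\qquad
\|g(y)-g(y')\|\le M\|y-y'\|,\\
\|A(y)-A(y')\|^2\le\alpha\|y-y'\|^2 .
\end{gather*}
Set $\gamma:=m-\alpha$ and $\kappa:=M/\gamma\ge1$.
\end{assumption}

\begin{assumption}[Oracle]\label{ass:oracle}
At every step, $\Xi_t:=\widehat g(\widehat Y_t,\zeta_{t+1})-g(\widehat Y_t)$ satisfies $\E[\Xi_t\mid\mathcal F_t]=0$ and $\E[\|\Xi_t\|^2\mid\mathcal F_t]\le\sigma^2d$.
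\end{assumption}

We need one standard fact about the diffusion, a variant of \citet[Proposition~3.7]{zhang}. Its proof is included for completeness. All proofs are in Section~\ref{sec:proofs}.

\begin{lemma}[Stationary increments]\label{lem:inc}
Under Assumption~\ref{ass:coef}, $\pi^*$ is invariant for~\eqref{eq:mld} and has a finite second moment, so $S<\infty$. If $Y_0\sim\pi^*$, then
\[
\Ln{Y_s-Y_0}\le\tfrac52\sqrt{Ss}\qquad\text{for }0\le s\le m/M^2 .
\]
\end{lemma}

\begin{theorem}[Fixed-step sFO-MLA]\label{thm:fixed}
Let Assumptions~\ref{ass:coef} and~\ref{ass:oracle} hold, and let $0<\eta\le\gamma/M^2$. Write $w_t:=W_2(\mathcal L(\widehat Y_t),\pi^*)$, suppose $w_0<\infty$, and set
\[
\rho:=\sqrt{1-2\gamma\eta+M^2\eta^2}<1,\qquad
B:=20\kappa\sqrt S+\sigma\sqrt{d/\gamma}.
\]
Then, for all $t\ge0$,
\begin{equation}\label{eq:contract}
w_t\le B\sqrt\eta+\rho^t\bigl(w_0-B\sqrt\eta\bigr)_+ .
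\end{equation}
Consequently,
\begin{equation}\label{eq:fixed}
w_t\le e^{-\gamma\eta t}w_0+\Bigl(B+\tfrac12\kappa\sqrt\gamma\,w_0\Bigr)\sqrt\eta
=e^{-\gamma\eta t}w_0+\sqrt{d\eta}\Bigl[c_{\mathrm{disc}}\,\kappa+\frac{\sigma}{\sqrt\gamma}\Bigr],
\end{equation}
where $c_{\mathrm{disc}}:=\bigl(20\sqrt S+\tfrac12\sqrt\gamma\,w_0\bigr)/\sqrt d$.
\end{theorem}

Since $1+4\alpha\ge1$, the bound~\eqref{eq:fixed} implies Theorem~3.5 of \citet{tong} for any value of their constant $c_{\mathrm L}$. The transient term and the oracle term are identical to theirs.

\begin{remark}[What $c_{\mathrm{disc}}$ depends on]\label{rem:const}
\citet{tong} take $c_{\mathrm{disc}}$ from \citet[Section~4.3]{li}. There it depends on the size of $A$ and on the root second moments of the initial and target laws, all of which are treated as $O(\sqrt d)$. Ours depends in the same way on $\sqrt S$ and $w_0$. Neither dependence can be dropped, even with exact gradients.

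For the first, take $d=1$ and $f(x)=\varphi(x)=\lambda x^2/2$. Then $m=M=1$, $\alpha=0$, $S=\lambda$ and $\pi^*=N(0,\lambda)$. Starting from $\pi^*$ gives $w_0=0$ and $w_1=\sqrt\lambda\,(\sqrt{1+\eta^2}-1)$, which is unbounded in $\lambda$.

For the second, let $\varphi$ and $f$ be the quadratic forms on $\R^2$ with
\[
\nabla^2\varphi=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\quad
\nabla^2f=\begin{pmatrix}13&-14\\-14&22\end{pmatrix},\quad\text{so that}\quad
g(y)=\begin{pmatrix}1&-2\\2&6\end{pmatrix}y .
\]
Here $m=\gamma=1$ and $\pi^*$ is centered. Starting from the point $(r,0)$ gives $w_0=r+O(1)$, and comparing means gives $w_1\ge r\sqrt{1-2\eta+5\eta^2}$. Since $e^{-2\eta}\le1-2\eta+2\eta^2$, we get $w_1-e^{-\gamma\eta}w_0\to\infty$ as $r\to\infty$, for every $\eta>0$.
\end{remark}

\section{Two-loop sFO-MLA}\label{sec:twoloop}

Fix $\eta_0>0$, $c_0>0$ and $\beta\in(0,1)$. Epoch $k=0,1,2,\dots$ starts where the previous epoch ended and performs $\ell_k$ steps of~\eqref{eq:sfo} with step size $\eta_k$, where
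\[
\eta_k=\eta_0\beta^k,\qquad \ell_k=\lceil c_0/\eta_k\rceil .
\]
Let $\mu_k$ be the law of the dual iterate at the start of epoch $k$. Put $D_k:=W_2(\mu_k,\pi^*)$ and $T_k:=\sum_{j<k}\ell_j$.

\begin{theorem}[Two-loop sFO-MLA]\label{thm:twoloop}
Let Assumptions~\ref{ass:coef} and~\ref{ass:oracle} hold, with $\eta_0\le\gamma/M^2$ and $D_0<\infty$. Set $q:=e^{-\gamma c_0}\beta^{-1/2}$ and $B_0:=\frac32B+\frac12\kappa\sqrt\gamma\,D_0$. Then, for all $k\ge0$,
\begin{equation}\label{eq:twoloop}
D_k\le\beta^{k/2}\Bigl(q^kD_0+B_0\sqrt{\eta_0/\beta}\,\sum_{j=0}^{k-1}q^j\Bigr).
\end{equation}
As $k\to\infty$, we have $T_k\asymp\beta^{-k}$ and
\[
D_k=\begin{cases}
O\bigl(T_k^{-1/2}\bigr),&q<1,\\[1mm]
O\bigl((\log T_k)\,T_k^{-1/2}\bigr),&q=1,\\[1mm]
O\bigl(T_k^{-\gamma c_0/|\log\beta|}\bigr),&q>1.
\end{cases}
\]
The first case occurs exactly when $c_0>|\log\beta|/(2\gamma)$.
\end{theorem}

This contains Theorem~4.1 of \citet{tong}. Their proof uses the fixed-step bound with a single constant for all epochs. By Remark~\ref{rem:const}, no single constant serves all initial laws in general. However, \eqref{eq:contract} keeps the laws $\mu_k$ in a fixed Wasserstein ball, and on that ball the constant $B_0$ suffices.

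\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section*{SUPPLEMENTARY MATERIAL}
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:inc}}

\emph{Invariance and second moment.} The earlier analyses take these two facts as given, and we recall why they hold. The generator of~\eqref{eq:mld} is $\mathcal Gh=\operatorname{tr}(A^2\nabla^2h)-\langle g,\nabla h\rangle$. For $h\in C_c^\infty(\R^d)$,
\[
e^{-f(x)}(\mathcal Gh)(\nabla\varphi(x))=\operatorname{div}_x\bigl[e^{-f(x)}(\nabla h)(\nabla\varphi(x))\bigr].
\]
The field in brackets has compact support in $\operatorname{int}(\mathcal X)$, so $\int\mathcal Gh\,d\pi^*=0$. For an SDE with Lipschitz coefficients, a probability measure satisfying this identity for all $h\in C_c^\infty$ is invariant. This is Echeverr\'ia's criterion \citep[Chapter~4, Theorem~9.17]{ek}.

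Next, for some constant $C$,
\[
\mathcal G\|y\|^2\le-2m\|y\|^2+2\|g(0)\|\,\|y\|+2\bigl(\|A(0)\|+\sqrt\alpha\,\|y\|\bigr)^2\le-\gamma\|y\|^2+C .
\]
Hence $\E[\|Y_s\|^2\mid Y_0=y]\le e^{-\gamma s}\|y\|^2+C/\gamma$. By invariance and Jensen's inequality,
\[
\int\min\{\|y\|^2,n\}\,d\pi^*\le\int\min\{e^{-\gamma s}\|y\|^2+C/\gamma,\,n\}\,d\pi^* .
\]
Letting $s\to\infty$ and then $n\to\infty$ gives $\int\|y\|^2\,d\pi^*\le C/\gamma$.

\emph{Increments.} Let $Y_0\sim\pi^*$ and $\bar y:=\E Y_0$. Since $\E Y_s$ and $\E\|Y_s\|^2$ are constant, It\^o's formula gives $\E g(Y_0)=0$ and $\E\langle Y_0,g(Y_0)\rangle=S$. Therefore
\[
\Ln{g(Y_0)}^2\le\Ln{g(Y_0)-g(\bar y)}^2
\le\frac{M^2}{m}\,\E\langle g(Y_0)-g(\bar y),Y_0-\bar y\rangle=\frac{M^2S}{m}.
\]
By stationarity and the It\^o isometry, $\Ln{Y_s-Y_0}\le sM\sqrt{S/m}+\sqrt{2Ss}$. For $s\le m/M^2$ this is at most $(1+\sqrt2)\sqrt{Ss}\le\frac52\sqrt{Ss}$. \qed

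\subsection{Proof of Theorem~\ref{thm:fixed}}

\emph{One step.} Suppose $w_t<\infty$, and let $(Z,Y_0)$ be an optimal coupling of $\mathcal L(\widehat Y_t)$ and $\pi^*$. Given $(Z,Y_0)$, draw $\xi$ from the conditional law of $\Xi_t$ given $\widehat Y_t=Z$. Then $\E[\xi\mid Z,Y_0]=0$ and $\Ln{\xi}^2\le\sigma^2d$. Let $W$ be a Brownian motion independent of $(Z,Y_0,\xi)$, and let $Y$ solve~\eqref{eq:mld} from $Y_0$. Then $Y_\eta\sim\pi^*$, while
\[
Z^+:=Z-\eta\bigl(g(Z)+\xi\bigr)+\sqrt2\,A(Z)W_\eta
\]
has the law of $\widehat Y_{t+1}$. Subtracting gives
\begin{equation}\label{eq:identity}
\begin{split}
Z^+-Y_\eta={}&\underbrace{Z-Y_0-\eta\bigl(g(Z)-g(Y_0)\bigr)}_{U}\;-\;\eta\xi
\;+\;\underbrace{\sqrt2\int_0^\eta\bigl(A(Z)-A(Y_s)\bigr)\,dW_s}_{V}\\
&+\underbrace{\int_0^\eta\bigl(g(Y_s)-g(Y_0)\bigr)\,ds}_{R}.
\end{split}
\end{equation}
The terms $U$, $\eta\xi$ and $V$ are pairwise orthogonal in $L^2$. Indeed, $U$ is a function of $(Z,Y_0)$, the noise $\xi$ is centered given $(Z,Y_0)$, and the It\^o integral $V$ is centered given $(Z,Y_0,\xi)$.

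By Lemma~\ref{lem:inc}, $\Ln{Y_s-Y_0}\le\delta:=\frac52\sqrt{S\eta}$ for $s\le\eta$, and so $\Ln{Z-Y_s}\le w_t+\delta$. Put $a^2:=1-2m\eta+M^2\eta^2$, which is nonnegative because $m\le M$. Assumption~\ref{ass:coef} and the It\^o isometry give
\[
\Ln{U}^2\le a^2w_t^2,\qquad
\Ln{V}^2\le2\alpha\eta\,(w_t+\delta)^2,\qquad
\Ln{R}\le M\eta\delta .
\]
Applying Pythagoras' theorem to $U-\eta\xi+V$ and the triangle inequality to $R$, we obtain
\begin{equation}\label{eq:phi}
w_{t+1}\le\Phi(w_t),\qquad
\Phi(w):=\sqrt{a^2w^2+2\alpha\eta\,(w+\delta)^2+\sigma^2d\eta^2}+M\eta\delta .
\end{equation}
In particular, every $w_t$ is finite.

\emph{Iteration.} The function $\Phi$ is nondecreasing on $[0,\infty)$. It is also $\rho$-Lipschitz, because the square root is the Euclidean norm of an affine function of $w$ whose slope $(a,\sqrt{2\alpha\eta},0)$ has length $\rho$.

Let $u:=B\sqrt\eta=8\kappa\delta+\sigma\sqrt{d\eta/\gamma}$. Using $\sqrt x\le u+(x-u^2)/(2u)$ and $\rho^2\le1-\gamma\eta$, we find
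\begin{align*}
\frac2\eta\bigl(\Phi(u)-u\bigr)
&\le-\gamma u+4\alpha\delta+\frac{2\alpha\delta^2}{u}+\frac{\sigma^2d\eta}{u}+2M\delta\\
&\le-\gamma u+8M\delta+\sigma\sqrt{\gamma d\eta}=0 .
\end{align*}
The second inequality uses $\alpha\le M$, $u\ge\delta$ and $u\ge\sigma\sqrt{d\eta/\gamma}$. Thus $\Phi(u)\le u$, and~\eqref{eq:phi} gives
\[
w_{t+1}-u\le\Phi(w_t)-\Phi(u)\le\rho\,(w_t-u)_+ .
\]
Induction on $t$ proves~\eqref{eq:contract}.

To deduce~\eqref{eq:fixed}, let $\varepsilon:=M^2\eta/(2\gamma)$. The condition $M^2\eta\le\gamma$ gives $\varepsilon\le\frac12\kappa\sqrt{\gamma\eta}\le\frac12$. Since $\rho^2=1-2(1-\varepsilon)\gamma\eta$, convexity of the exponential yields
\[
\rho^t\le e^{-(1-\varepsilon)\gamma\eta t}\le(1-\varepsilon)e^{-\gamma\eta t}+\varepsilon
\le e^{-\gamma\eta t}+\tfrac12\kappa\sqrt{\gamma\eta}.
\]
Substituting this into $w_t\le B\sqrt\eta+\rho^tw_0$ completes the proof. \qed

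\subsection{Proof of Theorem~\ref{thm:twoloop}}

By~\eqref{eq:contract}, $D_{k+1}\le\max\{D_k,B\sqrt{\eta_k}\}$, so $D_k\le\max\{D_0,B\sqrt{\eta_0}\}$ for every $k$. Since $\kappa\sqrt{\gamma\eta_0}\le1$, it follows that $B+\frac12\kappa\sqrt\gamma\,D_k\le B_0$. Now~\eqref{eq:fixed} and $\eta_k\ell_k\ge c_0$ give
\[
D_{k+1}\le e^{-\gamma c_0}D_k+B_0\sqrt{\eta_0}\,\beta^{k/2}.
\]
Hence $x_k:=\beta^{-k/2}D_k$ satisfies $x_{k+1}\le qx_k+B_0\sqrt{\eta_0/\beta}$, and iterating proves~\eqref{eq:twoloop}.

We finish with the same geometric sum as \citet{tong}. The right side of~\eqref{eq:twoloop} is $O(\beta^{k/2})$ if $q<1$, is $O(k\beta^{k/2})$ if $q=1$, and is $O(e^{-\gamma c_0k})$ if $q>1$. Summing $c_0/\eta_j\le\ell_j\le(c_0+\eta_0)/\eta_j$ over $j<k$ gives $T_k\asymp\beta^{-k}$. Since $e^{-\gamma c_0k}=(\beta^{-k})^{-\gamma c_0/|\log\beta|}$, the three rates follow. \qed

\end{document}
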